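\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hk}{\hat{k}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\bigO}{{\mathcal O}}
\newcommand{\niter}{n_{\mathrm{iter}}}
\newcommand{\nbar}{\bar n_{\mathrm{iter}}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}

\title{Rounding errors and the iteration count of conjugate gradients\\ in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of Gaussian process regression with equispaced Fourier features depends on a conjugate gradient (CG) iteration count that has been seen both to grow and to fall with the data size $N$. We derive a law for this count and show that it is governed by rounding errors. The main step is a converse to Greenbaum's 1989 theorem on CG in finite precision. For any positive definite system, CG with small Gaussian rounding errors converges no faster than polynomials that are small on short intervals around the eigenvalues. This proves, in that error model, the behavior observed by Greenbaum and Strako\v{s} in 1992. For a power-law spectrum it implies that $B$ bits of precision remove the influence of the largest $\Theta(B)$ eigenvalues and of no others. For Mat\'ern-$\nu$ regression in dimension $d$ at a tight tolerance, the count is $N^{1/2}$ up to logarithms at every polylogarithmic precision above $C\log N$ bits, although about $N^{d/(2\nu+3d)}$ iterations suffice in exact arithmetic. At a fixed tolerance on the smoothed residual the count rises, peaks and then falls with $N$, and we find the exponents of all three.
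\end{abstract}

\section{Introduction}
\label{s:intro}

Gaussian process (GP) regression estimates a function $f$ on $D=[0,1]^d$ from values $y_1,\dots,y_N$ observed at points $x_1,\dots,x_N$ with Gaussian noise of variance $\sigma^2$. The equispaced Fourier method (EFGP) of Greengard, Rachh and Barnett \cite{efgp} expands a stationary covariance kernel $k$ in the $M=(2m+1)^d$ functions
\[
\phi_j(x)=\sqrt{h^d\hk(hj)}\;e^{2\pi i h\langle j,x\rangle},\qquad j\in J_m=\{-m,\dots,m\}^d .
\]
With $\Phi_{nj}=\phi_j(x_n)$, the posterior mean becomes $\sum_j\beta_j\phi_j$, where $\beta$ solves the weight-space system
\begin{equation}\label{ws}
(\Phi^*\Phi+\sigma^2I)\,\beta=\Phi^*y .
\end{equation}
After one pass through the data, the matrix can be applied by FFTs. Solving \eqref{ws} by conjugate gradients (CG) therefore costs $\bigO(N+\niter M\log M)$, where $\niter$ is the number of iterations needed to reach a relative residual $\rho$. This number is the one unknown in the complexity of the method.

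Table~\ref{t:data} shows the values reported in \cite{efgp}. At a tight tolerance they grow into the tens of thousands. At a looser one they decrease with $N$. They hardly move when
\[
\kappa:=N/\sigma^2,
\]
which is the order of the condition number, is held fixed. The classical bound $\bigO(\sqrt\kappa\log(1/\rho))$ does not explain the decrease. Nor does it explain the growth, because it ignores the decay of the eigenvalues. For the Mat\'ern kernel of smoothness $\nu$ these decay like $i^{-\alpha}$, where
\[
\alpha:=1+2\nu/d ,
\]
and exact CG then needs only $\kappa^{1/(\alpha+2)}$ iterations, up to logarithms. For the kernel in the table this exponent is $2/9$. We will show that rounding errors restore the exponent $1/2$.

\begin{table}[t]
\centering
\begin{tabular}{l|ccccc}
$N$ & $3\times10^6$ & $10^7$ & $3\times10^7$ & $10^8$ & $10^9$\\ \hline
$\rho=10^{-7}$, $\sigma=0.1$ & 9481 & 15398 & 23792 & 35905 & 66199\\
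$\rho=10^{-5}$, $\sigma=0.1$ & 2853 & 2634 & 1915 & 1393 & 1027\\
$\rho=10^{-7}$, $N/\sigma^2$ fixed & 9481 & 9479 & 9597 & 9559 & 9430
\end{tabular}
\caption{CG iteration counts from \cite[Tables 3--4]{efgp}, for $d=2$ and $\nu=3/2$. The runs used $m=346$ at the tighter tolerance and $m=94$ at the looser one.}
\label{t:data}
\end{table}

\subsection{Prior work on the convergence of CG}

Barnett, Greengard and Rachh \cite{efgpanal} bound the condition number of \eqref{ws} and find numerically that it is close to $\kappa$. In exact arithmetic CG benefits from outlying eigenvalues \cite{axelsson}, and tight rates under power-law spectral conditions are given by Velikanov and Yarotsky \cite{velikanov}. The statistical analysis of CG with early stopping \cite{blanchard} also assumes exact arithmetic. Lower bounds of order $\sqrt\kappa$ are known for all matrix-vector algorithms \cite{dem}. These concern worst-case matrices and cannot apply to \eqref{ws}, on which exact CG is faster.

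The finite precision theory starts from Paige's analysis of the Lanczos process \cite{paige80}; see \cite{meurant} for a survey. Greenbaum \cite{greenbaum} proved that the computed coefficients are those of an exact computation with a larger matrix, whose eigenvalues lie in short intervals around the original ones. Hence CG converges \emph{at least} as fast as the best polynomial that is small on these intervals. Strako\v{s} \cite{strakos} and Notay \cite{notay} studied the resulting delays. Greenbaum and Strako\v{s} \cite{gs} found by experiment that the intervals also predict the actual behavior: a finite precision run closely resembles an exact run in which many eigenvalues are spread through each interval.

Musco, Musco and Sidford \cite{mms} constructed spectra for which passing from points to intervals raises the required degree to a power of $\kappa$. This limits what Greenbaum's bound can give, but it is not a lower bound for the iteration. The larger matrix depends on the run, and her theorem does not say that its eigenvalues are spread out. We know of no earlier proof that typical errors produce the delay which the theorem permits.

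\subsection{Our contribution}

Our main result, Theorem~\ref{t:main}, is such a proof. Let a positive definite matrix have eigenvalues $\lambda_i$, and let the right-hand side have squared components $w_i$ in the eigenbasis. Put
\[
E_t(\delta)^2=\min_{\deg Q\le t,\;Q(0)=1}\;\sum_i w_i\max_{|x-\lambda_i|\le\delta}Q(x)^2 .
\]
Suppose that each stored scalar and vector receives a Gaussian error of small relative size $u$. When the eigenvalues are separated and the $w_i$ are not negligible, the theorem says that with high probability
\begin{equation}\label{sandwich}
\tfrac13E_t(u^{C})-u\;\le\;\bar\rho_t\;\le\;3E_t(u^{c}).
\end{equation}
Here $c,C$ are absolute constants and $\bar\rho_t$ is the smoothed residual norm after $t$ steps, defined in \eqref{smooth}. The degree $t$ is the same on both sides. Thus random errors are as harmful as the worst errors, up to a constant factor in the number of bits $B=\log_2(1/u)$. The theorem itself makes no assumption on separation or weights.

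We then estimate both sides for power-law spectra. For eigenvalues $1,2^{-\alpha},\dots,n^{-\alpha}$ the iteration count is of exact order $(n/B)^{\alpha/2}\log(1/\rho)$ (Corollary~\ref{c:model}). This is the classical bound with the largest $B$ eigenvalues deleted.

For EFGP with a Mat\'ern kernel and uniformly random points, the law is given by
\begin{equation}\label{Psi}
\Psi=\begin{cases}\sqrt\kappa\,\log(e\kappa_*/\kappa), & \kappa\le\kappa_*,\\[2pt] (\rho^2\kappa)^{-\alpha/(2\alpha-2)}, & \kappa\ge\kappa_*,\end{cases}
\qquad\text{where }\ \kappa_*=\rho^{-2\alpha/(2\alpha-1)} .
\end{equation}
Theorem~\ref{t:law} shows that the smoothed residual reaches $\rho$ after $\Psi$ iterations, up to powers of $B$, as long as $\kappa\le\rho^{-1-1/\alpha}$. This range contains the rise, the peak at $\kappa_*$, and a fall by a power of $\rho$. Beyond it the count is at most of order $B+\rho^{-1/2}$. For the unsmoothed residual we obtain the same law on the rising branch, and we prove that a fall occurs, without finding its exponent.

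\begin{rmk}[Scope of the error model]
A lower bound needs some assumption on the errors, since they might all vanish. Ours is that they are independent and Gaussian. We do not prove a lower bound for deterministic IEEE rounding. The upper bounds hold for arbitrary small errors.
\end{rmk}

\subsection{Outline of this paper}

Section~\ref{s:equiv} sets up the error models and relates a perturbed iteration to an exact one. Section~\ref{s:random} proves the main theorem. Section~\ref{s:poly} contains the two polynomial estimates, and Section~\ref{s:efgp} applies them to EFGP. Section~\ref{s:concl} lists open questions.

\section{Perturbed CG and its equivalence to an exact iteration}
\label{s:equiv}

Let $A$ be a real symmetric $n\times n$ matrix with spectrum in $[1/\kappa,1]$, and let $\|b\|=1$. Starting from $r_0=p_0=b$, CG with rounding errors computes
\begin{equation}\label{cg}
\begin{aligned}
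a_t&=(1+\omega_t)\,\frac{\|r_t\|^2}{p_t\tran Ap_t}, &\qquad r_{t+1}&=r_t-a_tAp_t+e_t,\\
c_{t+1}&=(1+\omega'_{t+1})\,\frac{\|r_{t+1}\|^2}{\|r_t\|^2}, & p_{t+1}&=r_{t+1}+c_{t+1}p_t+e'_{t+1}.
\end{aligned}
\end{equation}
The approximate solution $\sum_{j<t}a_jp_j$ does not feed back into the iteration, so we omit it. We use two error models.
\begin{itemize}
\item The errors are \emph{bounded by $u$} if $|\omega_t|,|\omega_t'|\le u$ and $\|e_t\|,\|e'_t\|\le u\|r_t\|$. Floating point arithmetic with a normwise stable matrix-vector product is of this kind, with $u$ equal to the unit roundoff times a polynomial in $n$ and $\kappa$.
\item The errors are \emph{random of size $u$} if, given everything computed before it, each of $\omega_t,\omega'_t$ has law $\mathcal N(0,u^2)$ and each of $e_t,e_t'$ has law $\mathcal N(0,u^2\|r_t\|^2I/n)$.
\end{itemize}

The norms $\|r_t\|$ oscillate, so it is convenient to use also the smoothed residual norm
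\begin{equation}\label{smooth}
\bar\rho_t:=\Bigl(\sum_{j\le t}\|r_j\|^{-2}\Bigr)^{-1/2},
\qquad\text{which satisfies}\quad
\bar\rho_t\le\min_{j\le t}\|r_j\|\le\sqrt{t+1}\,\bar\rho_t .
\end{equation}
In exact arithmetic this is the residual norm of MINRES, and of a weighted average of the CG iterates \cite{cullum}. Let $\niter$ be the first $t$ with $\|r_t\|\le\rho$, and let $\nbar\le\niter$ be the first $t$ with $\bar\rho_t\le\rho$.

Write $\PP_t$ for the real polynomials $Q$ of degree at most $t$ with $Q(0)=1$. The computed scalars define residual polynomials $R_t\in\PP_t$ by $R_0=\pi_0=1$ and
\begin{equation}\label{transfer}
\begin{pmatrix}R_{t+1}(x)\\ \pi_{t+1}(x)\end{pmatrix}=G_t(x)\begin{pmatrix}R_t(x)\\ \pi_t(x)\end{pmatrix},
\qquad
G_t(x)=\begin{pmatrix}1&-a_tx\\ 1&c_{t+1}-a_tx\end{pmatrix}.
\end{equation}
Let $T$ be the symmetric tridiagonal matrix, indexed from $0$, with
\[
T_{jj}=1/a_j+c_j/a_{j-1},\qquad T_{j,j+1}=\sqrt{c_{j+1}}/a_j ,
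\]
where terms with a negative index are dropped. Eliminating $\pi_t$ shows that the polynomials $P_j=(-1)^jR_j/\sqrt{c_1\cdots c_j}$ satisfy $xP_j=\sum_lT_{jl}P_l$. So the roots of $R_t$ are the eigenvalues of the leading $t\times t$ block of $T$.

In this section and the next, $C$ and the constants in $\bigO(\cdot)$ are absolute. The following estimates are of a standard type \cite{greenbaum,meurant}.

\begin{lem}[Three-term recurrence]\label{l:local}
Let the errors be bounded by $u\le(2\kappa t)^{-C}$, and let $r_0,\dots,r_t$ be nonzero. Then $\frac12\|r_j\|\le\|p_j\|\le2\sqrt\kappa\,\|r_j\|$ for $j\le t$. For $j<t$ we have $\frac15\le a_j\le5\kappa$ and $\|r_{j+1}\|\le12\kappa\|r_j\|$, and the unit vectors $q_j=(-1)^jr_j/\|r_j\|$ satisfy
\begin{equation}\label{lanczos}
Aq_j=\sum_lT_{jl}\,q_l+\bigO(\kappa u),\qquad T_{j,j+1}\,q_j\tran q_{j+1}=\bigO(t\kappa^2u).
\end{equation}
\end{lem}

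\begin{proof}
Put $d_j=p_j\tran Ap_j$ and
\[
X_j=\frac{r_j\tran p_j}{\|r_j\|^2}-1,\qquad Y_j=\frac{r_{j+1}\tran r_j}{a_j\|r_j\|^2},\qquad Z_j=\frac{p_{j+1}\tran Ap_j}{\|r_j\|^2},\qquad X_0=Z_{-1}=0 .
\]
We show by induction that $|X_j|\le\frac12$ and $d_j\le4\|r_j\|^2$. These two inequalities give $\|Ap_j\|\le2\|r_j\|$ and the stated bounds on $\|p_j\|$, $a_j$ and $\|r_{j+1}\|$. From \eqref{cg},
\begin{align*}
r_{j+1}\tran p_j&=r_j\tran p_j-a_jd_j+e_j\tran p_j,\\
r_{j+1}\tran r_j&=\|r_j\|^2-a_j(p_j-c_jp_{j-1}-e_j')\tran Ap_j+e_j\tran r_j,\\
a_jp_{j+1}\tran Ap_j&=r_{j+1}\tran(r_j-r_{j+1}+e_j)+c_{j+1}a_jd_j+a_j(e'_{j+1})\tran Ap_j .
\end{align*}
Since $a_jd_j=(1+\omega_j)\|r_j\|^2$, these give in turn
\[
X_{j+1}=(1+\omega'_{j+1})X_j+\bigO(\sqrt\kappa\,u),\quad Y_j=(1+\omega_j')Z_{j-1}+\bigO(u),\quad Z_j=Y_j+\bigO(\kappa^2u).
\]
Hence $X_{j+1}$, $Y_j$ and $Z_j$ are $\bigO(t\kappa^2u)$. Moreover
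\[
d_{j+1}=p_{j+1}\tran A(r_{j+1}+e'_{j+1}+c_{j+1}p_j)\le(1+u)\bigl(\sqrt{d_{j+1}}\,\|r_{j+1}\|+|Z_j|\,\|r_{j+1}\|^2\bigr),
\]
so $d_{j+1}\le4\|r_{j+1}\|^2$, which completes the induction. The bound on $Y_j$ gives the second part of \eqref{lanczos}. The first part follows on dividing
\[
Ar_j=\frac{r_j-r_{j+1}+e_j}{a_j}-\frac{c_j(r_{j-1}-r_j+e_{j-1})}{a_{j-1}}-Ae_j'
\]
by $(-1)^j\|r_j\|$.
\end{proof}

We need Greenbaum's theorem in a form that also controls the right-hand side. The proof below starts from a contraction $S$ introduced by Paige \cite{paige09,paige10} and applies to it the usual isometric model of a contraction \cite{nagy}. It gives intervals of width linear in $u$.

\begin{pro}[Equivalence]\label{p:equiv}
Under the hypotheses of Lemma~\ref{l:local}, let $A_0$ be the direct sum of $t+1$ copies of $A$, and let $b_0=(b,0,\dots,0)$. There is a symmetric $H$ with $\|H\|\le(2\kappa t)^Cu$ such that $P_0,\dots,P_t$ are orthonormal for the spectral measure $\hat\mu$ of $A_0+H$ at $b_0$.
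\end{pro}

\begin{proof}
Let $V=[q_0,\dots,q_t]$, and write $V\tran V=I+U+U\tran$ with $U$ strictly upper triangular. Take $T$ of order $t+1$, with $T_{tt}=0$. Let $\Pi=\mathrm{diag}(1,\dots,1,0)$, and call a matrix $X$ \emph{small} if $\|X\Pi\|\le(2\kappa t)^{\bigO(1)}u$. Every upper triangular $Y$ satisfies $Y\Pi=\Pi Y\Pi$, so $\|XY\Pi\|\le\|X\Pi\|\,\|Y\|$.

By \eqref{lanczos}, $AV-VT$ is small. The commutator $[T,U]=TU-UT$ is upper triangular. For $i<j<t$ its $(i,j)$ entry equals that of $[T,V\tran V]$, which is $\bigO(\kappa u)$ because $q_i\tran Aq_j=q_j\tran Aq_i$. For $j<t$ its diagonal entry is $T_{j-1,j}q_{j-1}\tran q_j-T_{j,j+1}q_j\tran q_{j+1}=\bigO(t\kappa^2u)$. So $[T,U]$ is small.

Put $S=I-(I+U)^{-1}$, which is strictly upper triangular. Direct calculation gives
\[
(I-S)\tran V\tran V(I-S)=I-S\tran S,\qquad [T,S]=(I-S)[T,U](I-S).
\]
The first identity gives $\|S\|\le1$. The second shows that $[T,S]$ is small, and hence so is $[T,S^j]=\sum_{i<j}S^i[T,S]S^{j-1-i}$ for $j\le t+1$.

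Let $W$ be the matrix with block rows $W_j=V(I-S)S^j$, $0\le j\le t$. Then
\[
W\tran W=\sum_{j\le t}(S^j)\tran(I-S\tran S)S^j=I,
\]
since $S^{t+1}=0$, and the first column of $W$ is $b_0$. Also
\[
AW_j-W_jT=(AV-VT)(S^j-S^{j+1})+V[T,S^j-S^{j+1}]
\]
is small. Put $F=(A_0W-WT)\Pi$ and $Y=W\Pi$. The matrix $Y\tran F$ is symmetric, so
\[
H=-FY\tran-YF\tran+Y(Y\tran F)Y\tran
\]
is symmetric, and it satisfies $\|H\|\le3\|F\|$ and $HY=-F$. Thus $(A_0+H)W\Pi=WT\Pi$. This says that the orthonormal columns of $W$ are the vectors $P_j(A_0+H)b_0$, $0\le j\le t$.
\end{proof}

We record some consequences, assuming that $u$ is small enough for $\hat\mu$ to be supported in $[1/(2\kappa),2]$. First, $\int R_j^2\,d\hat\mu=c_1\cdots c_j=(1+\bigO(tu))\|r_j\|^2$. By orthogonality, $R_j$ minimizes $\int Q^2x^{-1}d\hat\mu$ over $\PP_j$. Comparison with $Q=1$ gives $\|r_j\|\le3\sqrt\kappa$.

Second, the minimizer of $\int Q^2d\hat\mu$ over $\PP_t$ is $\bar R_t=\sum_{j\le t}P_j(0)P_j\big/\sum_{j\le t}P_j(0)^2$, and
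\begin{equation}\label{christoffel}
\int\bar R_t^2\,d\hat\mu=(1+\bigO(tu))\,\bar\rho_t^{\,2}.
\end{equation}
The polynomial $\bar R_t$ is a convex combination of $R_0,\dots,R_t$. It is the orthogonal polynomial of degree $t$ for $x\,d\hat\mu$, so its roots lie in $[1/(2\kappa),2]$. By the Christoffel--Darboux formula, its values at the roots of $R_t$ are a fixed nonzero multiple of $P_{t-1}(x)/x$, so they alternate in sign. Hence $\bar R_t$ has a root between any two roots of $R_t$.

\section{Error analysis for random rounding}
\label{s:random}

Fix a tolerance $\rho\in(0,1)$ and a number of steps $\tmax$. We assume that
\begin{equation}\label{prec}
\Lambda:=u^{-1/C_0}\;\ge\;10\,n\kappa\tmax/\rho,
\end{equation}
where $C_0$ is a large absolute constant. In this section $X\lesssim Y$ means $X\le\Lambda^CY$, with $C$ absolute and independent of $C_0$. We choose $C_0$ last, so that each such factor $\Lambda^C$ is at most $u^{-1/200}$.

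Random errors of size $u$ are bounded by $\Lambda u$ during the first $\tmax$ steps, except with probability at most $8\tmax e^{-\Lambda^2/4}\le1/(2\Lambda)$. When they are so bounded, Section~\ref{s:equiv} applies and $\|H\|\lesssim u$.

\subsection{Growth along one eigenvector}

Fix an orthonormal eigenbasis of $A$, and let $v$ be a member of it with eigenvalue $\lambda$. The pair $z_l=(v\tran r_l,\,v\tran p_l)\tran$ obeys
\begin{equation}\label{z}
z_{l+1}=G_l(\lambda)z_l+\zeta_l,\qquad \zeta_l=(v\tran e_l,\;v\tran e_l+v\tran e'_{l+1})\tran .
\end{equation}
Write $G_{l,j}=G_{l-1}\cdots G_j$, evaluated at $\lambda$ unless another argument is shown. Call a time $l$ \emph{live} if $l\le\tmax$ and $l<\niter$. For errors bounded by $\Lambda u$ and live times $j\le l<\tmax$, Section~\ref{s:equiv} gives
\[
\|z_l\|\lesssim1,\quad\|\zeta_l\|\lesssim u,\quad \|G_l\|\lesssim1,\quad \|G_l(x)-G_l\|\lesssim|x-\lambda|,\quad 1\lesssim\det G_{l,j}=c_{j+1}\cdots c_l\lesssim1 .
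\]
In particular $\|G_l^{-1}\|\lesssim1$ when $l+1$ is also live.

In exact arithmetic, once CG has found an outlying eigenvalue, $z_l$ stays tiny while the products $G_{l,j}$ grow exponentially. Errors should then be amplified until $z_l$ is large again. The difficulty is that the later coefficients depend on these errors, and could conceivably cancel them. The key observation is that $z_l$ enters the coefficients only quadratically. When $\|z_l\|\ll\sqrt u$, its influence is hidden by the errors in the coefficients themselves.

\begin{lem}[Small components]\label{l:small}
Let the errors be random of size $u$. With probability at least $1-1/\Lambda$ they are bounded by $\Lambda u$, and the following holds for every $v$ in the eigenbasis and all live times $j\le l$. If $\|z_i\|\le u^{3/5}$ for $j\le i\le l$, then $\|G_{l,j}\|\le1/u$.
\end{lem}

\begin{proof}
Fix $v$ and $j<l\le\tmax$. Let $\mathcal E$ be the event that $\|G_{l,j+1}\|>u^{-1/2}$ and
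\begin{equation}\label{good}
\|z_i\|\le u^{3/5},\qquad\|r_i\|\ge\rho,\qquad\|p_i\|\ge\rho/2\qquad(j\le i\le l).
\end{equation}
Since $\|G_j\|\lesssim1$, it suffices to prove $\Pr(\mathcal E)\lesssim u^{1/10}$ and to sum over the at most $n(\tmax+1)^2$ choices of $v,j,l$.

Condition on the history up to time $j$; we may assume that \eqref{good} holds for $i=j$. Let $P=I-vv\tran$. Define a \emph{modified} iteration from time $j$ on, in which $r_i$ and $p_i$ are replaced by $Pr_i$ and $Pp_i$ inside every norm and inner product, including the norms that set the error variances. The vector updates are otherwise unchanged.

Each step of either iteration consists of four Gaussian draws, namely $a_i$, $r_{i+1}$, $c_{i+1}$ and $p_{i+1}$. Compare the two laws of one draw, given identical inputs that satisfy \eqref{good}. We have
\[
\|r_i\|^2=\|Pr_i\|^2+(v\tran r_i)^2,\qquad p_i\tran Ap_i=(Pp_i)\tran A(Pp_i)+\lambda(v\tran p_i)^2,
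\]
so the modification changes these quantities by a relative amount $\lesssim u^{6/5}$. A scalar draw has relative standard deviation $u$, so its two laws differ by $\lesssim u^{1/5}$ in total variation. For a vector draw the two means agree, and the laws differ by $\lesssim u^{6/5}$. Couple the draws one at a time, for as long as their inputs satisfy \eqref{good}. This gives
\[
\Pr(\mathcal E)\le{\Pr}'(\mathcal E)+\Lambda^Cu^{1/5},
\]
where $\Pr'$ refers to the modified iteration.

Under $\Pr'$ the variables $(a_i,c_i,Pr_i,Pp_i)$ evolve on their own, because $P$ commutes with $A$. They are independent of the $v$-components of the standard Gaussian vectors that generate the errors. Condition on these variables, and on every $\zeta_i$ except $\zeta_j$. Then the matrices $G_i$ are fixed, and
\[
z_l=G_{l,j+1}\zeta_j+\text{const}.
\]
The event $\mathcal E$ is possible only if $\|G_{l,j+1}\|>u^{-1/2}$ and $\|Pr_j\|,\|Pr_{j+1}\|\ge\rho/2$. In that case $\zeta_j$ is Gaussian with covariance at least $\Lambda^{-C}u^2I$, so $z_l$ has standard deviation $\gtrsim u^{1/2}$ in some direction. The probability that $\|z_l\|\le u^{3/5}$ is therefore $\lesssim u^{1/10}$.
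\end{proof}

The rest of the argument is deterministic. We use twice the following fact, which is proved by expanding the product.
\begin{itemize}
\item[$(*)$] Suppose that all products of consecutive members of a sequence of at most $t$ matrices have norm at most $\Gamma\ge1$. If each matrix is perturbed by at most $\eps\le1/(2t\Gamma)$, the new products have norm at most $\Gamma(1+\Gamma\eps)^t\le2\Gamma$.
\end{itemize}

\begin{lem}[Components of nearly constant size]\label{l:plateau}
Let the errors be bounded by $\Lambda u$, and let $j\le l$ be live. If there is $\vartheta\ge u^{3/4}$ with $\vartheta\le\|z_i\|\le u^{-1/10}\vartheta$ for $j\le i\le l$, then $\|G_{l,j}\|\le1/u$.
\end{lem}

\begin{proof}
Put $\tilde G_i=G_i+\zeta_iz_i\tran/\|z_i\|^2$. Then $\tilde G_iz_i=z_{i+1}$ and $\|\tilde G_i-G_i\|\lesssim u^{1/4}$. So products of consecutive determinants $\det\tilde G_i$ are still $\lesssim1$. At each time $i$ use the oriented orthonormal basis whose first vector is $z_i/\|z_i\|$. In these bases $\tilde G_i$ is upper triangular, with diagonal entries
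\[
\|z_{i+1}\|/\|z_i\|\qquad\text{and}\qquad(\det\tilde G_i)\,\|z_i\|/\|z_{i+1}\| ,
\]
and with corner entry $\lesssim1$. Products of consecutive diagonal entries of either kind telescope, and are $\lesssim u^{-1/10}$. The corner entry of a product of consecutive $\tilde G_i$ is thus a sum of at most $\tmax$ terms, each $\lesssim u^{-1/5}$. Since $\frac14>\frac15$, $(*)$ gives $\|G_{l,j}\|\lesssim u^{-1/5}$.
\end{proof}

By these two lemmas, sustained growth of $G_{l,j}$ forces $\|z_l\|$ to rise and fall repeatedly. We show next that each rise and fall places a root of $R_t$ near $\lambda$.

\begin{pro}[Growth forces roots]\label{p:roots}
Assume the conclusion of Lemma~\ref{l:small}, and let $1\le t\le\min(\tmax,\niter)$. If $R_t$ has at most $m$ roots within distance $\delta_0:=u^{1/25}$ of the eigenvalue $\lambda$, then
\[
|R_l(x)|\le u^{-66(m+1)}\qquad\text{for all } l\le t\text{ and }|x-\lambda|\le u^2 .
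\]
\end{pro}

\begin{proof}
The times $0,\dots,t-1$ are live. Define their levels by
\[
L_l=\min\bigl(\tfrac34,\;\log\|z_l\|/\log u\bigr)\in[-\tfrac1{20},\tfrac34].
\]
Let $j_0=0$, and let $j_{s+1}$ be the first time after $j_s$ whose level differs from $L_{j_s}$ by at least $\frac1{20}$. These times divide $\{0,\dots,t-1\}$ into $S$ windows, which begin at $j_0,\dots,j_{S-1}$. Within a window the level varies by less than $\frac1{10}$. If it takes the value $\frac34$ there, Lemma~\ref{l:small} applies. Otherwise Lemma~\ref{l:plateau} applies. So $\|G_{l,j}\|\le1/u$ whenever $j\le l$ lie in one window. By $(*)$, also $\|G_{l,j}(x)\|\le2/u$ for $|x-\lambda|\le u^2$. For $l\le t$, the product $G_{l,0}(x)$ consists of at most $S$ such factors and at most $S$ single matrices. Hence $|R_l(x)|\le u^{-2S}$, and it remains to show that $S\le33(m+1)$.

Call $s$ a \emph{peak} if $0<s<S-1$ and $L_{j_s}$ is smaller than both $L_{j_{s-1}}$ and $L_{j_{s+1}}$. Let $m'$ be the number of peaks. The sequence $L_{j_s}$ has at most $2m'+2$ monotone runs, each of at most $16$ steps. So $S\le32(m'+1)+1$, and it suffices to prove $m'\le m$.

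For a peak $s$, put $\vartheta=\|z_{j_s}\|$. Then $\vartheta\ge u^{3/4}$ and $\|z_{j_{s\pm1}}\|\le u^{1/20}\vartheta$. Define $\psi\in\R^t$ by
\[
\psi_l=v\tran q_l\quad(j_{s-1}\le l<j_{s+1}),\qquad \psi_l=0\ \text{ otherwise}.
\]
This range contains $j_s-1$ and $j_s$. The update of $r$ in \eqref{cg} expresses $a_{j_s-1}\lambda\,v\tran p_{j_s-1}$ in terms of $v\tran r_{j_s-1}$, $v\tran r_{j_s}$ and an error $\lesssim u$. Hence $\vartheta\lesssim\|\psi\|+u$, and so $\|\psi\|\gtrsim\vartheta$.

Let $T^{(t)}$ be the leading $t\times t$ block of $T$. By \eqref{lanczos}, $(T^{(t)}-\lambda)\psi$ consists of errors $\lesssim u$ and at most four boundary terms. These are $\lesssim\|z_l\|$ for $l=j_{s\pm1}$ or $l=j_{s\pm1}-1$. Since $\|z_{l-1}\|\lesssim\|z_l\|+u$ by \eqref{z}, we obtain
\[
\|(T^{(t)}-\lambda)\psi\|\lesssim u^{1/20}\|\psi\| .
\]
Different peaks give vectors with disjoint supports. So the same inequality, with an extra factor $\sqrt t$, holds on a subspace of dimension $m'$. By the min-max principle, $T^{(t)}$ has at least $m'$ eigenvalues within $\delta_0$ of $\lambda$. Thus $m'\le m$.
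\end{proof}

\subsection{Two-sided bounds on the residual}

Let $(\lambda_i,v_i)$ be the eigenpairs of $A$, and let $w_i=(v_i\tran b)^2$. Put
\[
[Q]_\delta(\lambda)=\max_{|x-\lambda|\le\delta}|Q(x)|,\qquad\delta=u^{1/100},\qquad\eta=u^{203},
\]
and define
\begin{align*}
(E_t^+)^2&=\inf_{Q\in\PP_t}\sum_i(w_i+u)\,[Q]_\delta(\lambda_i)^2,\\
(E_t^-)^2&=\inf_{Q\in\PP_t}\sum_i(w_i-u)_+\min_{j:\,|\lambda_j-\lambda_i|\le\delta}[Q]_\eta(\lambda_j)^2 .
\end{align*}
The inner minimum lets nearly equal eigenvalues stand in for one another. If the eigenvalues are more than $\delta$ apart and all $w_i\ge2u$, the next theorem reduces to \eqref{sandwich}.

\begin{theorem}[Convergence of CG with rounding errors]\label{t:main}
Let $A$ be symmetric with spectrum in $[1/\kappa,1]$, let $\|b\|=1$, and assume \eqref{prec}.

i) If the errors are bounded by $\Lambda u$, then $\bar\rho_t\le2E_t^+$ for all $t\le\tmax$.

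ii) If the errors are random of size $u$, then with probability at least $1-1/\Lambda$ the bound in i) holds and
\[
\bar\rho_t\ge\tfrac12(E_t^--u)\qquad\text{for all }t\le\min(\tmax,\niter).
\]
\end{theorem}

\begin{proof}
We may assume that $t\ge1$ and that no residual vanishes. Let $\mu=\sum_iw_i\delta_{\lambda_i}$, which is the spectral measure of $A_0$ at $b_0$, and let $\hat\mu$ be as in Proposition~\ref{p:equiv}. Put $\delta_1=u^{1/50}$. Consider the closed $\delta_1$-neighborhood of the set formed by the eigenvalues of $A$ and the roots of $\bar R_t$. Call its connected components \emph{clusters}. Each has length at most $2(n+t)\delta_1\le\delta$.

The measure $\hat\mu$ is supported within $\|H\|\lesssim u$ of the spectrum of $A$. By the $\sin\Theta$ theorem \cite{daviskahan}, the spectral projections of $A_0$ and $A_0+H$ for a cluster $J$ differ in norm by at most $\|H\|/\delta_1$. Hence
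\begin{equation}\label{masses}
\hat\mu(J)\le2\mu(J)+u,\qquad\mu(J)\le2\hat\mu(J)+u .
\end{equation}
Summing the first inequality over the clusters that contain an eigenvalue gives
\[
\int Q^2d\hat\mu\le2\sum_i(w_i+u)[Q]_\delta(\lambda_i)^2
\]
for every $Q$. With \eqref{christoffel} this proves i).

For ii) we assume the conclusion of Lemma~\ref{l:small}, and build a competitor for $E_t^-$ by moving roots of $\bar R_t$. In each cluster with $\hat\mu(J)>0$, let $x_J$ minimize $|\bar R_t|$ over $J\cap\operatorname{supp}\hat\mu$. Let $\lambda_J\in J$ be an eigenvalue of $A$ within $\|H\|$ of $x_J$. We move to $\lambda_J$ every root of $\bar R_t$ that lies within $\delta_0$ of it, keeping the leading coefficient. Consider first the effect of doing this in one cluster, where $m$ roots move.

If $m=0$, all roots are farther than $\delta_0$ from $\lambda_J$. Then
\[
[\bar R_t]_\eta(\lambda_J)\le\bigl(1+2(\|H\|+\eta)/\delta_0\bigr)^t|\bar R_t(x_J)|\le1.01\,|\bar R_t(x_J)| .
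\]

If $m\ge1$, then by interlacing $R_t$ has at most $m+1$ roots within $\delta_0$ of $\lambda_J$. Since $\bar R_t$ is a convex combination of the $R_l$, Proposition~\ref{p:roots} gives
\[
|\bar R_t|\le u^{-66(m+2)}\le u^{-198m}\qquad\text{on }I=[\lambda_J-u^2,\lambda_J+u^2].
\]
Write $\bar R_t=\Omega\,\Theta$, where $\Omega$ is the monic polynomial with the $m$ moving roots. By Chebyshev's theorem, $|\Omega|\ge(u^2/2)^m$ at some point of $I$. The factor $\Theta$ has no root within $\delta_0$ of $\lambda_J$, so it is constant on $I$ up to a factor $1.01$. Thus $|\Theta|\le1.01\,(2u^{-200})^m$ on $I$. For $|x-\lambda_J|\le\eta$, the new polynomial therefore satisfies
\[
|(x-\lambda_J)^m\Theta(x)|\le1.01\,(2u^3)^m\le3u^3 .
\]

Now move the roots in all clusters at once. The moves in other clusters change the values near $\lambda_J$ by a factor of at most $(1+\delta_0/\delta_1)^t\le1.01$. All the moves together change the value at $0$ by a factor $(1+\bigO(\kappa\delta_0))^t$. After dividing by this value we have $Q\in\PP_t$ with
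\[
[Q]_\eta(\lambda_J)\le1.1\,|\bar R_t(x_J)|+u^2
\]
for every cluster with $\hat\mu(J)>0$. By \eqref{masses}, $\sum_{\lambda_i\in J}(w_i-u)_+\le2\hat\mu(J)$ for every cluster. Using the choice of $x_J$ and then \eqref{christoffel},
\[
E_t^-\le\Bigl(2\sum_J\hat\mu(J)\,[Q]_\eta(\lambda_J)^2\Bigr)^{1/2}\le\sqrt2\,\Bigl(1.1\,\|\bar R_t\|_{L^2(\hat\mu)}+u^2\Bigr)\le2\bar\rho_t+u. \qedhere
\]
\end{proof}

\section{Polynomials that are small near a power-law spectrum}
\label{s:poly}

We now estimate $E_t^\pm$. We keep the notation $u=2^{-B}$ and $\delta=u^{1/100}$. In this section the positive constants $c,C$ depend only on the parameters $\alpha$, $C_1$ and $\eps$ of the statement in which they occur. For the upper bound we place a multiple root at each large eigenvalue, a device used in \cite{greenbaum,notay}.

\begin{lem}[Upper bound]\label{l:upper}
Let $\alpha>0$ and $\tau\le\lambda_i\le C_1i^{-\alpha}+\tau$ for all $i$.

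i) Suppose that $C\le B\le t$, $\tau\le B^{-\alpha}$ and $\delta\le\tau^2$, and put $\theta=B^{-\alpha}t^{-2}$. Then some $Q\in\PP_t$ satisfies
\[
[Q]_\delta(\lambda_i)\le C\min(1,\theta/\lambda_i)^2\,e^{-c\sqrt{\tau/\theta}}+u\qquad\text{for all }i .
\]

ii) If $C\le t\le\tau^{-1/\alpha}$, some $Q\in\PP_t$ satisfies $\max_i|Q(\lambda_i)|\le2\exp(-c\,t^{1+\alpha/2}\sqrt\tau)$.
\end{lem}

\begin{proof}
For an integer $i_0\ge1$ put $L=C_1i_0^{-\alpha}+\tau$. An eigenvalue larger than $L$ has $i<i_0$ and $\lambda_i/L\le(i_0/i)^\alpha$. Let $Q_1\in\PP_{\lfloor t/4\rfloor}$ be the Chebyshev polynomial for $[\tau/2,2L]$. It is at most $2e^{-ct\sqrt{\tau/L}}$ in modulus on that interval, and at most $1$ on $[0,2L]$. For ii), take $i_0=\lfloor t/2\rfloor$ and $Q=Q_1\prod_{\lambda_i>L}(1-x/\lambda_i)$.

For i), take $i_0=\lfloor c_0B\rfloor$ and $l=\lfloor t/16\rfloor$, and let
\[
Q_2(x)=\Bigl(\frac{\sin(2l+1)\varphi}{(2l+1)\sin\varphi}\Bigr)^4,\qquad\sin^2\varphi=\frac{x}{2L}.
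\]
Then $Q_2\in\PP_{4l}$, and $|Q_2(x)|\le\min(1,CL/(t^2x))^2$ on $[0,2L]$. Put
\[
Q=Q_1Q_2\prod_{\lambda_i>L}(1-x/\lambda_i)^{m_i},\qquad m_i=\Bigl\lceil200\Bigl(1+\frac tB\log_2\frac{4\lambda_i}L\Bigr)\Bigr\rceil .
\]
Since $\sum_{i\le i_0}\log(i_0/i)\le i_0$, we have $\sum m_i\le Ci_0(1+t/B)$, with $C$ independent of $c_0$. This is at most $t/2$ for small $c_0$, and then $Q\in\PP_t$.

If $\lambda_i\le L$, the last product is at most $1$ in modulus within $\delta$ of $\lambda_i$. The claim then follows from the bounds on $Q_1$ and $Q_2$, because $L\le CB^{-\alpha}$. Now let $\lambda_i>L$ and $|x-\lambda_i|\le\delta$. A polynomial of degree $j$ that is bounded by $1$ on $[0,2L]$ is at most $(2x/L)^j$ in modulus at $x$. Hence
\[
|Q(x)|\le(4\lambda_i/L)^t(\delta/\lambda_i)^{m_i}\le(4\lambda_i/L)^t\,u^{m_i/200}\le u. \qedhere
\]
\end{proof}

The next lemma says that, seen from the origin, about $\log(1/\eta)$ intervals of length $\eta$ per octave constrain a polynomial as much as a solid interval does. It is a quantitative relative of the regularity results for Green's functions in \cite{carleson}. We prove it directly.

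\begin{lem}[Lower bound]\label{l:lower}
Let $0<\eps\le\frac14$, $0<\eta\le\frac12$ and $0<x_1\le1$. Let $K'>K\ge C\log(1/\eta)$ be integers. Put $y_j=x_1(K/j)^{1/\eps}$ and $x_0=y_{K'}$, and define the cells $I_j=(y_{j+1},y_j]$ for $K\le j<K'$. Suppose that $x_0\le x_1/2$ and that every cell has length at least $\eta$. Then for any points $\xi_j\in I_j$ and any $Q\in\PP_t$,
\[
\sum_j\frac1j\,[Q]_\eta(\xi_j)^2\ge c\exp\bigl(-Ct\sqrt{x_0/x_1}\bigr).
\]
\end{lem}

\begin{proof}
Rescale so that $x_1=1$. We keep the same $\eta$, which only shortens the intervals. A cell that contains $x$ then has length comparable to $x/j$, and so to $x^{1+\eps}/K$. Define
\[
\varpi(x)=x^{-3/2}+x^{-3/2+\eps},\qquad m_j=\int_{I_j}\varpi(x)\,dx,
\]
and let $\langle\cdot\rangle_j$ denote the average over $|x-\xi_j|\le\eta$. We claim that
\begin{equation}\label{claim}
\sum_jm_j\bigl\langle\log|1-x/\zeta|\bigr\rangle_j\ge-C\qquad\text{for every complex }\zeta\ne0 .
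\end{equation}
Summing \eqref{claim} over the roots of $Q$ gives $\sum_jm_j\log[Q]_\eta(\xi_j)\ge-Ct$. The lemma follows from this by Jensen's inequality, since $\sum_jm_j\ge cx_0^{-1/2}$ and $m_j\le Cx_0^{-1/2}/j$.

To prove \eqref{claim} we may replace $\zeta$ by $|\zeta|$, which does not increase $|1-x/\zeta|$ for $x>0$. If $\zeta\le x_0/4$, every term is nonnegative, so let $\zeta>x_0/4$. For $0<s\le\frac12$ put
\[
F_s(y)=\int_y^\infty\log|1-x|\;x^{-1-s}dx .
\]
A classical Mellin integral gives $F_s(0)=(\pi/s)\cot\pi s$. Also $F_s$ increases on $[0,2]$, and $F_s(y)\ge cy^{-s}$ for $y\ge2$. So $F_{1/2}\ge0$, and $F_{1/2-\eps}\ge c$ on $[0,4]$. Writing $\int_{x_0}^1=\int_{x_0}^\infty-\int_1^\infty$, we obtain
\begin{equation}\label{surplus}
\int_{x_0}^1\log|1-x/\zeta|\,\varpi(x)\,dx\;\ge\;c\,\zeta^{-1/2+\eps}-C\log(2+1/\zeta)\;\ge\;\tfrac c2\,\zeta^{-1/2+\eps}-C .
\end{equation}

The left side of \eqref{claim} is smaller than this integral by at most $\sum_jm_j\Delta_j$, where
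\[
\Delta_j=\sup_{x\in I_j}\log|x-\zeta|-\bigl\langle\log|x-\zeta|\bigr\rangle_j .
\]
Only a bounded number of cells satisfy $\operatorname{dist}(\zeta,I_j)<2|I_j|$. For these, $m_j\le C\zeta^{-1/2+\eps}/K$, and $\Delta_j\le C\log(1/\eta)$ because the average is at least $\log\eta-1$. For the other cells, $\Delta_j\le C|I_j|/|x-\zeta|$ for every $x\in I_j$. They contribute at most
\[
\frac CK\int_{0<x\le1,\;|x-\zeta|\ge\eta}\frac{x^{-1/2+\eps}}{|x-\zeta|}\,dx\le\frac{C\log(1/\eta)}K\,\zeta^{-1/2+\eps},
\]
as one sees by splitting the integral at $\zeta/2$ and $2\zeta$. When $K$ is a large enough multiple of $\log(1/\eta)$, both contributions are absorbed by the positive term in \eqref{surplus}.
\end{proof}

For a regularly spaced spectrum the two lemmas match up to constants.

\begin{cor}[Eigenvalues removed by $B$ bits]\label{c:model}
Let $\alpha>0$, $A=\mathrm{diag}(i^{-\alpha})_{i\le n}$ and $b=n^{-1/2}(1,\dots,1)\tran$. Suppose that $\rho\le1/n$ and $C\log(2n/\rho)\le B\le n^{\alpha/(\alpha+2)}$. Then for random errors of size $2^{-B}$, with probability at least $0.9$,
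\[
c\,(n/B)^{\alpha/2}\log(1/\rho)\le\niter\le C\,(n/B)^{\alpha/2}\log(1/\rho).
\]
\end{cor}

\begin{proof}
The hypotheses force $n$ to be large. Let $\tmax$ be the claimed upper bound, rounded down. Then $\tmax\ge B$ and \eqref{prec} holds. Lemma~\ref{l:upper} with $\tau=n^{-\alpha}$ gives $E^+_t\le C\exp(-ct(B/n)^{\alpha/2})+Cu$ at $t=\tmax$. With Theorem~\ref{t:main} and \eqref{smooth}, this proves the upper bound.

For the lower bound, use Lemma~\ref{l:lower} with $\eps=\min(\frac14,\frac1\alpha)$, $K=\lceil CB\rceil$ and $x_1=(C'K)^{-\alpha}$. Let $x_0$ be the smallest $y_j$ that is at least $n^{-\alpha}$. Near a point $x\in[x_0,x_1]$, the eigenvalues have relative spacing at most $Cx^{1/\alpha}\le C(x/x_1)^\eps/(C'K)$. So every cell contains an eigenvalue if $C'$ is large. The eigenvalues are more than $\delta$ apart, and therefore $E_t^-\ge cn^{-1/2}\exp(-Ct(B/n)^{\alpha/2})$. At $t=\niter$, Theorem~\ref{t:main} gives $E_t^-\le3\rho$, and the bound follows since $n^{-1/2}\ge\sqrt\rho$.
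\end{proof}

In particular, for $\alpha>2$ and polylogarithmic precision, the count exceeds the dimension $n$ by a power of $n$.

\section{The iteration count of EFGP}
\label{s:efgp}

We return to \eqref{ws}, written in the unitarily equivalent basis of sines and cosines so that it is real. Let $k$ be a Mat\'ern kernel with length scale $\ell$. Then $\hk(\xi)$ is proportional to $(2\nu+|2\pi\ell\xi|^2)^{-s}$, where $s=\nu+d/2$, and $\alpha=2s/d>1$. Fix $h\in(0,1)$, and choose units in which $\sum_{j\in\Z^d}h^d\hk(hj)\le\frac12$.

As in the synthetic experiments of \cite{efgp}, the points $x_n$ are independent and uniform in $D$, and $y_n$ is $f(x_n)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Here $f$ is a fixed nonzero function in the Sobolev space $H^s(D)$, and $\sigma\ge\sigma_0>0$. We call $f$ \emph{regular} if $f=k_\infty*(1_Dg)$ on $D$ for some $g\in L^2(D)$, where $k_\infty$ is the equispaced Fourier kernel with $m=\infty$. Put
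\[
\tau=1/\kappa=\sigma^2/N,\qquad A=\Phi\tran\Phi/N+\tau I,\qquad\tilde b=\Phi\tran y/N,\qquad b=\tilde b/\|\tilde b\| .
\]
For a fixed $q\ge3$ we assume that
\begin{equation}\label{hyp}
\hk(\xi)\le\tau/4\ \text{ for }|\xi|\ge hm,\qquad M\le\kappa^q,\qquad\kappa^{-q}\le\rho<1 .
\end{equation}
The first condition says that the basis contains the frequencies that the data can resolve. In this section constants depend only on $d,k,h,f,\sigma_0$ and $q$, and $\kappa$ is large. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ lie in $[\tau,1]$.

\subsection{Spectrum of the weight-space matrix}

Decay of the eigenvalues is not enough for a lower bound, since clustered eigenvalues would make CG fast. We need a Weyl law with a remainder, which we obtain by Landau's trace method \cite{landau}.

\begin{pro}[Eigenvalue distribution]\label{p:weyl}
For any points $x_n$ and all $0<x\le1$,
\begin{equation}\label{decay}
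\sum_i\min(\lambda_i-\tau,x)\le Cx^{1-1/\alpha},\qquad\lambda_i\le Ci^{-\alpha}+\tau .
\end{equation}
Let $\bar A$ be the expectation of $A$. There are constants $c_W,\gamma>0$ such that, with probability at least $0.99$, we have $\bar A\preceq2A$ and
\begin{equation}\label{weyl}
\#\{i:\lambda_i>x\}=c_W(x-\tau)^{-1/\alpha}\bigl(1+\bigO(x^\gamma)\bigr),\qquad2\tau\le x\le1 .
\end{equation}
\end{pro}

\begin{proof}
In the exponential basis, $A-\tau I$ has diagonal entries $h^d\hk(hj)\le C(1+|j|)^{-2s}$. The eigenvalues of a Hermitian matrix majorize its diagonal, and $\min(\cdot,x)$ is concave. This gives the first part of \eqref{decay}, and taking $x=\lambda_i-\tau$ gives the second.

On the torus of side $1/h$, let $\chi$ be multiplication by the indicator of $D$. Let $\mathcal C$ be the Fourier multiplier equal to $\hk(hj)$ on $J_m$ and to zero elsewhere. The nonzero eigenvalues of $\bar A-\tau I$ are those of $\chi\mathcal C\chi$. Let $\mathcal W(x)$ be the number of them that exceed $x$.

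For small $x\ge\tau/4$, let $\Pi_x$ be the projection on the frequencies with $\hk(hj)>x$. These form a lattice ball inside $J_m$, of radius $R=c\,x^{-1/(2s)}(1+\bigO(x^{1/s}))$. The eigenvalues $\mu_i\in[0,1]$ of $\chi\Pi_x\chi$ satisfy
\begin{align*}
\sum_i\mu_i&=h^d\operatorname{rank}\Pi_x=c_Wx^{-1/\alpha}\bigl(1+\bigO(1/R)\bigr),\\
\sum_i\mu_i(1-\mu_i)&=\|(I-\Pi_x)\chi\Pi_x\|_F^2\le C\sum_{l\in\Z^d}|\hat\chi(l)|^2R^{d-1}\min(|l|,R)\le CR^{d-1/2}.
\end{align*}
The last step uses $\min(|l|,R)\le\sqrt{|l|R}$ and $|\hat\chi(l)|\le C\prod_i(1+|l_i|)^{-1}$. It follows that, for $0<z<1$, the number of $\mu_i>z$ differs from $\sum\mu_i$ by at most $CR^{d-1/2}/\min(z,1-z)$. For $0<\eps<1$ we have
\[
x\Pi_x\preceq\mathcal C\preceq xI+(x/\eps)\Pi_x+\|\mathcal C\|\,\Pi_{x/\eps},
\]
so by the min-max principle
\[
\mathcal W((1-\eps)x)\ge\#\{\mu_i>1-\eps\},\qquad\mathcal W((1+\eps)x)\le\#\{\mu_i>\eps^2\}+\operatorname{rank}\Pi_{x/\eps}.
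\]
The last rank is $\bigO(1+R^d\eps^{1/\alpha})$. Taking $\eps=R^{-1/8}$ yields $\mathcal W(x)=c_Wx^{-1/\alpha}(1+\bigO(x^\gamma))$ for $\tau/2\le x\le1$ and some $\gamma>0$.

It remains to compare $A$ with $\bar A$. Let $\phi(x)$ be the vector of basis functions. The function $g=\beta\tran\phi$ satisfies $\|g\|_{H^s(D)}\le C\|\beta\|$ and $\beta\tran\bar A\beta=\|g\|^2_{L^2(D)}+\tau\|\beta\|^2$. The Sobolev interpolation inequality
\[
\|g\|_{L^\infty(D)}\le C\|g\|_{L^2(D)}^{1-1/\alpha}\|g\|_{H^s(D)}^{1/\alpha}
\]
therefore gives $\phi(x)\tran\bar A^{-1}\phi(x)\le C\tau^{-1/\alpha}$ on $D$. So $\bar A^{-1/2}A\bar A^{-1/2}$ has mean $I$ and is a sum of $N$ independent positive semidefinite matrices of norm at most $\Gamma=C\tau^{-1/\alpha}/N\le C\tau^{1-1/\alpha}$. By the matrix Chernoff inequality \cite[Thm.~1.1]{tropp}, such a sum differs from $I$ by more than $\eps\le1$ with probability at most $2Me^{-\eps^2/(3\Gamma)}$. Decrease $\gamma$ so that $2\gamma<1-1/\alpha$, and take $\eps=\tau^\gamma$. Then $(1-\tau^\gamma)\bar A\preceq A\preceq(1+\tau^\gamma)\bar A$ with probability at least $0.99$, which gives both claims.
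\end{proof}

\subsection{Rise and fall of the iteration count}

\begin{theorem}[Iteration count of EFGP]\label{t:law}
There are constants $a,c,C>0$ with the following property. Assume \eqref{hyp} and $C\log\kappa\le B\le\kappa^c$, and let $\Psi$ be given by \eqref{Psi}. Run CG on \eqref{ws} with random errors of size $u=2^{-B}$. Then the following hold with probability at least $0.9$.

i) The smoothed count satisfies
\[
c\,B^{-a}\,\Psi\;\le\;\nbar\;\le\;CB+CB^{-\alpha/2}\bigl(\Psi+\rho^{-1/2}\bigr).
\]

ii) The unsmoothed count satisfies $\nbar\le\niter\le CB^{-\alpha/2}\sqrt\kappa\log\kappa$. If $\kappa\ge\rho^{-3}$, then also $\niter\le C(B+\rho^{-2/3})$, and for regular $f$ the exponent $2/3$ may be replaced by $2/5$.

iii) On the same system, CG in exact arithmetic has $\niter\le C(\kappa\log^2\kappa)^{1/(\alpha+2)}$.

The upper bounds in i) and ii) also hold for all errors bounded by $u$.
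\end{theorem}

\begin{proof}
Take $\tmax=\lceil\kappa^q\rceil$. Then \eqref{prec} holds, and $\delta$ is smaller than any fixed power of $\tau$ that we need. Part iii) follows from \eqref{decay}, Lemma~\ref{l:upper}~ii), and \eqref{smooth} and \eqref{christoffel} with $u=0$.

\emph{The right-hand side.} Extend $f$ to a function in $H^s$ of the torus, using $k_\infty*(1_Dg)$ if $f$ is regular. Its Fourier series truncated to $J_m$ is $\beta_f\tran\phi$, with $\|\beta_f\|\le C$. By \eqref{hyp} the remainder has squared $L^2$ norm at most $C\tau$. By Markov's inequality, its mean square over the data points is at most $C\tau$ with probability $0.99$.

If $f$ is regular, then for every $\beta$
\[
\beta_f\tran\beta=\int_Dg\,\beta\tran\phi\le C(\beta\tran\bar A\beta)^{1/2},
\]
so $\|A^{-1/2}\beta_f\|\le C$ by Proposition~\ref{p:weyl}. Put $p=\frac32$ in this case and $p=1$ in general. The singular value decomposition of $\Phi$ now gives
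\begin{equation}\label{rhs}
v_i\tran\tilde b=\lambda_i^p\,\beta_i'+\sqrt{\tau(\lambda_i-\tau)}\,(\beta_i''+g_i),\qquad\|\beta'\|,\|\beta''\|\le C .
\end{equation}
Here $\beta'$ and $\beta''$ depend only on the points, and given the points the $g_i$ are independent standard normal variables.

By \eqref{decay}, the sum $\sum_ig_i^2\min(\lambda_i-\tau,x)$ has mean at most $Cx^{1-1/\alpha}$ and variance at most $Cx^{2-1/\alpha}$. Apply Chebyshev's inequality and sum over dyadic $x$. With probability $0.99$,
\begin{equation}\label{noise}
\sum_ig_i^2\min(\lambda_i-\tau,x)\le Cx^{1-1/\alpha}\qquad\text{for all }0<x\le1 .
\end{equation}
In particular $\|\tilde b\|\le C$. Some fixed basis function has $\int_Df\phi_j\ne0$, and the corresponding entry of $\tilde b$ has this mean and variance $\bigO(\tau)$. So also $\|\tilde b\|\ge c$ with probability $0.99$.

\emph{Upper bounds.} For $B\le t\le\tmax$ put $\theta=B^{-\alpha}t^{-2}$ and $\theta_*=\max(\theta,\tau)$. Insert the polynomial of Lemma~\ref{l:upper}~i) into $E_t^+$, and use \eqref{rhs} and \eqref{noise} with $x=\theta_*$. By Theorem~\ref{t:main},
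\begin{equation}\label{up}
\bar\rho_t\le C\bigl(\sqrt\tau\,\theta_*^{(1-1/\alpha)/2}+\theta_*^{\,p}\bigr)e^{-c\sqrt{\tau/\theta}}+C\sqrt{Mu}.
\end{equation}
The last term is at most $\rho/(4\tmax)$, and we ignore it.

Write $\Psi=\sqrt\kappa\,F(z)$, where $z=\kappa_*/\kappa$. Then $F(z)=\log(ez)$ for $z\ge1$, and $F(z)=z^{(2\alpha-1)/(2\alpha-2)}$ for $z\le1$. Note also that
\begin{equation}\label{zid}
\tau^{1-1/(2\alpha)}=\rho\,z^{1-1/(2\alpha)} .
\end{equation}
Let $t=\lceil B+C'B^{-\alpha/2}(\Psi+\rho^{-1/2})\rceil$, so that $\theta\le\min(\Psi^{-2},\rho)/C'^2$. If $\theta\ge\tau$, then $z<1$, and both main terms in \eqref{up} are at most $\rho/4$ for large $C'$. If $\theta<\tau$, put $\varsigma=\sqrt{\tau/\theta}\ge C'F(z)$. By \eqref{zid} the main terms total at most $C\rho z^{1-1/(2\alpha)}e^{-c\varsigma}$. For $z\ge1$ this is at most $\rho/2$ when $C'$ is large. For $z<1$ the same is true, because $z^{1-1/(2\alpha)}\le(\varsigma/C')^{1-1/\alpha}$. This proves the upper bound in i).

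For ii) it suffices by \eqref{smooth} that $\sqrt{t+1}\,\bar\rho_t\le\rho$. The exponential factor in \eqref{up} ensures this for $t=\lceil C'B^{-\alpha/2}\sqrt\kappa\log\kappa\rceil$. If $\kappa\ge\rho^{-3}$, take instead $t=\lceil B+C'\rho^{-2/(4p-1)}\rceil$. Then $\sqrt t\,\theta^p\le t^{1/2-2p}\le\rho/C'$. The other terms contribute at most $C\sqrt{t\tau}\le C\rho\sqrt{t\kappa^{-1/3}}$, which is a small multiple of $\rho$ because $t=\bigO(\kappa^{2/9})$.

\emph{Lower bound.} We may assume that $\gamma\le\min(\frac14,\frac1{2\alpha})$. Use the cells of Lemma~\ref{l:lower} with $\eps=\gamma$, $K=\lceil CB\rceil$ and $x_1=K^{-2/\gamma}$, so that $y_j^\gamma=1/(Kj)$. Since $B\le\kappa^c$, we have $x_1\ge100\tau$. Consider the cells that lie above $2\tau$. The middle third of $I_j$ has relative length at least $c/j$, whereas the relative error in \eqref{weyl} there is $\bigO(1/(Kj))$. So it contains at least
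\[
c\,y_j^{-1/\alpha}/j\ge cK^2j
\]
eigenvalues. Given the points, \eqref{rhs} shows that each of them has $(v_i\tran\tilde b)^2\ge\tau(\lambda_i-\tau)/4$ with probability at least $0.6$, independently. By Hoeffding's inequality, with probability $0.99$ this holds for at least half of them in every cell. Then the sum of $(w_i-u)_+$ over the middle third of $I_j$ is at least $c\,\tau y_j^{1-1/\alpha}/j$.

An eigenvalue within $\delta$ of the middle third lies in $I_j$. Given $Q$, let $\xi_j$ be the eigenvalue in $I_j$ at which $[Q]_\eta$ is least. Lemma~\ref{l:lower} then gives, for every endpoint $x_0=y_{K'}$ in $[2\tau,x_1/2]$,
\begin{equation}\label{low}
(E_t^-)^2\ge c\,\tau\,x_0^{1-1/\alpha}\exp\bigl(-Ct\sqrt{x_0/x_1}\bigr).
\end{equation}

Take $t=\nbar$, so that $E_t^-\le3\rho$ by Theorem~\ref{t:main}. Choose $x_0$ comparable to $\max(\tau,x_1/t^2)$. If $t^2\le x_1\kappa$, then \eqref{low} gives $\rho^2\ge c\tau(x_1/t^2)^{1-1/\alpha}$, that is,
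\[
t\ge c\sqrt{x_1\kappa}\;z^{(2\alpha-1)/(2\alpha-2)}\ge c\sqrt{x_1}\,\Psi .
\]
If $t^2>x_1\kappa$, then \eqref{low} and \eqref{zid} give $t/\sqrt{x_1\kappa}\ge\max(1,\,c\log z-C)\ge cF(z)$. In both cases $t\ge c\sqrt{x_1}\,\Psi$, which is the lower bound in i) with $a=1/\gamma$. The failure probabilities add up to less than $0.1$.
\end{proof}

To read the theorem, let $B$ be polylogarithmic and ignore logarithms. For $\kappa\le\kappa_*$ both counts are $\sqrt\kappa$, against at most $\kappa^{1/(\alpha+2)}$ in exact arithmetic. Closing this gap requires a number of bits that is a power of $\kappa$.

The smoothed count peaks at height $\rho^{-\alpha/(2\alpha-1)}$. It then falls like $\kappa^{-\alpha/(2\alpha-2)}$, until it reaches $\rho^{-1/2}$ at $\kappa=\rho^{-1-1/\alpha}$. The unsmoothed count is at least as large at $\kappa_*$. By ii), it has fallen by a power of $\rho$ when $\kappa=\rho^{-3}$. This holds for every $f$ if $\nu<d/2$, and for every $\nu$ if $f$ is regular.

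\begin{rmk}[Comparison with the published counts]
The law depends on $N$ and $\sigma$ only through $\kappa$, as does the last row of Table~\ref{t:data}. On the rising branch, $\Psi/\sqrt N$ decreases linearly in $\log N$. The first row gives $\niter/\sqrt N=5.5,\ 4.9,\ 4.3,\ 3.6,\ 2.1$, which is close to linear. The fall occurs because the part of $\Phi^*y$ that comes from the noise drops below the tolerance. It does not require the growth of the smallest eigenvalue suggested in \cite[\S5.1]{efgp}, since by \eqref{weyl} the condition number stays comparable to $\kappa$. This comparison is only qualitative. Our constants are too large to cover double precision at these sizes, and the runs with $m=94$ use fewer frequencies than \eqref{hyp} requires.
\end{rmk}

\section{Conclusions and generalizations}
\label{s:concl}

We have shown that CG with random rounding errors converges at the rate of polynomial approximation on short intervals around the eigenvalues. For Mat\'ern kernels this removes, up to logarithms, all of the acceleration that eigenvalue decay provides in exact arithmetic. It also yields a law for the iteration count of EFGP that accounts for both its growth and its decline with $N$. Theorem~\ref{t:main} uses nothing about GP regression, so it applies to any positive definite system whose spectrum can be described.

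Several questions remain. We have not tried to optimize the exponents in $\delta$ and $\eta$; the experiments of \cite{gs} suggest that the effective interval width is of order $u$. The powers of $B$ in Theorem~\ref{t:law} do not match, as they do in Corollary~\ref{c:model}, because \eqref{weyl} does not resolve individual eigenvalues. The exponent of the fall for the unsmoothed residual depends on the oscillation of $\|r_t\|$, which we control only through \eqref{smooth}. Finally, the Gaussian model enters the proof of Theorem~\ref{t:main} only through Lemma~\ref{l:small}. A proof of that lemma for componentwise stochastic rounding would carry the lower bounds over to such arithmetic.

\end{document}
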